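# The Exact Price of a Shared Core in Multi-Objective One-Shot Pruning of Gaussian Layers at High Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Objective One-Shot Pruning (MOSP) makes the sparse models of all tasks retain a common core of weights. We determine the cost of this constraint in a random model of a layer. The model has one output unit with spread-out weights, of which $k$ out of $c$ are kept, with $k/c\to0$. A fixed number of bounded, nondegenerate task Hessians, which need not commute, are seen through a common Gaussian embedding of dimension $\Theta(k\log(c/k))$. We prove that the best total loss with a shared core is asymptotically the value of an explicit log-determinant program. The lower bound holds for every method, and a polynomial-time algorithm attains it. It follows that near-optimal masks of tasks whose normalized Hessians stay apart share only $o(k)$ weights. We also find the exact loss when the core lies inside a near-optimal model for the concatenated data, as MOSP intends. That choice is optimal for independent tasks of equal size and scale. It can be worthless even when another core is almost free.

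## 1 Introduction

One-shot pruning replaces the weights of a layer by sparse weights that reproduce its outputs on calibration data. Different tasks have different calibration data and favor different sparse models. Chen et al. [1] address this with MOSP. It prunes the layer on the concatenated data, selects a core inside the resulting support, and builds task-specific models around that core. Every model later served to a user contains the core.

This design raises two questions. How much accuracy is lost by requiring a core at all? How much more is lost by taking it from the concatenated data? The theory in [1] concerns convergence of the iterates, and the size of the core is studied only experimentally.

We answer both questions exactly for Gaussian layers at high sparsity, in the model of Section 3. The main difficulty is the lower bound. The core and the private weights may be chosen jointly, each task may refit the core, and the private supports may overlap in any pattern. We show that none of this freedom beats a procedure that builds the core first and completes each task separately.

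For this model, our contributions are as follows:

- We determine the optimal total loss for every core size, with a lower bound for all methods and a matching polynomial-time algorithm (Theorem 1).
- We compute the marginal price of a core. At equal budgets, it is positive whenever the normalized task Hessians stay apart (Corollary 1).
- We determine the best loss of every preference when the core belongs to a near-optimal model for the concatenated data (Theorem 2).
- We give examples in which that core is optimal, and examples in which it wastes asymptotically all of its budget while a better core costs almost nothing (Section 4).

## 2 Background

### 2.1 One-Shot and Multi-Objective Pruning

For one output unit with weights $\widehat w\in\mathbb R^c$ and activations $X$, layer-wise pruning minimizes $\|X(\widehat w-w)\|^2$ subject to $\|w\|_0\le k$. SparseGPT [2], Wanda [3] and ALPS [4] are widely used methods. MOONSHOT [5] optimizes a weighted combination of two pruning objectives. MOSP [1] has one reconstruction loss per task and imposes a core of size $\alpha k$. Only the positions in the core are shared, so the values may depend on the task.

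### 2.2 Sparse Regression Codes

Sparse approximation with Gaussian columns is also a method of lossy compression. Venkataramanan, Sarkar and Tatikonda [6] proved that greedily selecting one column per block attains distortion $e^{-2R}$ at rate $R$ for unweighted squared error. See [7] for finite-length results.

Harbuzova, Ordentlich and Polyanskiy [8] derived the distortion achieved by a scaled isotropic random codebook under an arbitrary quadratic metric. Their curve is the quantity $\tau(\Phi_R(A))$ below, and its form is not new here. The underlying change-of-measure technique is classical for mismatched codebooks [9].

Our algorithm combines the block selection of [6] with the backward Riccati recursion of linear-quadratic control. The new problem is to approximate under several metrics with partly shared support.

### 2.3 Shared Structure Across Tasks

Sharp results on shared supports in multi-task regression [10, 11] concern recovery of planted sparse vectors. Here the target is dense and no support is planted.

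The closest analogue of a core is the common message of the Gray–Wyner network [12]. In pruning, however, the dictionary is given, all private parts draw on that same dictionary, and each task reweights the common columns. Our lower bound uses a Gaussian splitting argument in the spirit of rate splitting [13]. Corollary 1 resembles disorder chaos in spin glasses [14]. We know of no earlier exact formula for the cost of a shared pruning core.

## 3 Pruning with a Shared Core

Write $\|e\|_A^2=e^\top Ae$ and $\tau(A)=\operatorname{tr}(A)/n$. Matrix norms are operator norms, except for $\|A\|_\tau=\tau(A^\top A)^{1/2}$. "With high probability" (whp) means with probability tending to one.

**Model.** All results use the following assumptions, with $n\to\infty$ and a fixed number $m$ of tasks.

1. *High sparsity.* We have $k\to\infty$, $\ell:=\log(c/k)\to\infty$, and $k\ell/n\to R\in(0,\infty)$. The density $k/c$ may vanish arbitrarily slowly.
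2. *Spread-out weights.* The deterministic unit vector $\widehat w$ satisfies $\eta:=\max_{|S|\le k}\|\widehat w_S\|\to0$.
3. *Gaussian embedding.* The matrix $G\in\mathbb R^{n\times c}$ has independent standard Gaussian entries. A *task* is a deterministic $n\times n$ matrix $A\succeq0$ with $\|A\|=O(1)$ and $\tau(A)=\Omega(1)$. Its loss is
$$f_A(w)=\tfrac1n\|G(\widehat w-w)\|_A^2 .$$

Thus task $A_j$ has activations $n^{-1/2}A_j^{1/2}G$. Its spectrum and its relation to the other tasks are otherwise unrestricted. A preference $\lambda$ is itself a task, namely $\sum_j\lambda_jA_j$. Concatenating the data gives the *pooled* task $\bar A=\sum_jA_j$.

Fix budgets $k_0,\dots,k_m$ with $k_j\ell/n\to r_j\ge0$, and with $k_0+k_j\le k$ for $j\ge1$. A family $(w_1,\dots,w_m)$ is *admissible* if some set $\mathcal C$ satisfies
$$|\mathcal C|\le k_0,\qquad |\operatorname{Supp}(w_j)\setminus\mathcal C|\le k_j\quad(j=1,\dots,m).$$
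The *MOSP budgets* are $k_0=\lfloor\alpha k\rfloor$ and $k_j=k-k_0$. Any models that MOSP produces around a core of this size, including its merged models, are admissible.

**Notation.** For positive semidefinite $M\in\mathbb R^{nq\times nq}$ and $\Theta\in\mathbb R^{q\times q}$, put
$$M[\Theta]=M\big(I+(\Theta\otimes I_n)M\big)^{-1},\qquad \rho(M,\Theta)=\frac1{2n}\log\det\big(I+(\Theta\otimes I_n)M\big).$$
For a task $A$, define
$$\Phi_r(A)=A(I+TA)^{-1},\qquad\text{where $T\ge0$ solves }\rho(A,T)=r .$$

### 3.1 Two Straightforward Strategies

Both values below are consequences of Theorem 1 and its proof. They use the MOSP budgets.

**Strategy 1: No Core.** Pruning task $j$ alone gives optimal loss $\tau(\Phi_R(A_j))+o(1)$.

*Limitation.* The resulting masks need not share anything.

**Strategy 2: Dividing the Core.** Giving each task a $1/m$ share of the core yields loss $\tau(\Phi_{(1-\alpha+\alpha/m)R}(A_j))+o(1)$.

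*Limitation.* Each core weight serves only one task, even when the tasks coincide.

### 3.2 Main Results

#### 3.2.1 The Optimal Core

Let $B=\operatorname{diag}(\Phi_{r_1}(A_1),\dots,\Phi_{r_m}(A_m))$ and $J=\mathbf 1_m\otimes I_n$. Define
$$V=\min\Big\{\tau\big(J^\top B[\Theta]J\big):\ \Theta\in\mathbb R^{m\times m},\ \Theta\succeq0,\ \rho(B,\Theta)\le r_0\Big\}.\tag{1}$$
The matrix $B$ accounts for what the private weights will repair. The matrix $\Theta$ allocates the core among linear combinations of tasks. Diagonal $\Theta$ corresponds to dividing the core.

**Theorem 1.** *Under Assumptions 1–3, the following hold whp for every fixed $\delta>0$.*

*(a) Every admissible family satisfies $\sum_jf_{A_j}(w_j)\ge V-\delta$.*

*(b) A randomized algorithm, given $G$, $\widehat w$ and the $A_j$, finds an admissible family with $\sum_jf_{A_j}(w_j)\le V+\delta$ in polynomially many arithmetic operations.*

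The proof is in Appendix B. Rescaling the $A_j$ covers every fixed positive weighting of the losses.

**Algorithm.** We first decouple the columns from the target $y=G\widehat w$ as in Lemma 2. We then form $k$ disjoint blocks of $L=\lfloor c/k\rfloor$ columns. Let $\mu$ be the expected maximum of $L$ independent standard Gaussians.

The subroutine $\mathrm{Greedy}(D,e,N)$ computes
$$D_0=D,\qquad \delta_i=\frac{\mu^2}{\operatorname{tr}D_i+\mu^2\|D_i\|},\qquad D_{i+1}=D_i[\delta_i].\tag{2}$$
For $i=N-1,\dots,0$, it opens a new block and selects the column $g$ maximizing $\langle g,D_ie\rangle$. It then replaces $e$ by $e-sg$, where $s$ minimizes $\|e-sg\|_{D_i}$.

The core is built by one call for each eigenvector of an optimal $\Theta$. One further call for each task adds its private weights. Appendix B specifies these calls.

#### 3.2.2 When Is a Core Free?

Put $F_j=\Phi_{r_0+r_j}(A_j)$, so that the price of the core is $\Pi=V-\sum_j\tau(F_j)$. Define
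$$\Gamma_{ij}=\frac{\tau(F_iF_j)}{\sqrt{\tau(F_i)\tau(F_j)}},\qquad \Delta=\operatorname{tr}\Gamma-\lambda_{\max}(\Gamma).$$

**Corollary 1.** *Under Assumptions 1–3, with constants depending only on $m$, $R$ and the bounds on the tasks,*
$$\Pi=2r_0\Delta+O(r_0^2),\qquad \Pi=\Omega\big(\Delta\min\{r_0,\Delta\}\big).$$
*For the MOSP budgets, $\Delta=\Omega(\max_{i,j}d_{ij}^2)$, where $d_{ij}=\|A_i/\tau(A_i)-A_j/\tau(A_j)\|_\tau$.*

*In particular, let $d_{12}=\Omega(1)$ and $\varepsilon_n\to0$. Then whp any two $k$-sparse models that are $\varepsilon_n$-optimal for $A_1$ and $A_2$, respectively, share only $o(k)$ nonzero positions.*

The proof is in Appendix C. The last statement applies to two fixed preferences however close they are, provided that their normalized matrices stay apart.

#### 3.2.3 The Pooled Core

MOSP places its core inside a model optimized for the pooled task. Take the MOSP budgets with fixed $\alpha\in(0,1)$, so that $r_0=\alpha R$ and $r_1=(1-\alpha)R$. Put
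$$\bar B=\Phi_{r_1}(\bar A),\qquad U=T\bar B(I+T\bar B)^{-1},\qquad v=\frac{\tau(U^2)}{\tau(U)},$$
where $\rho(\bar B,T)=r_0$. For a task $A$, let $A'=\Phi_{r_1}(A)$ and
$$V_{\rm pool}(A)=\tau(A')-\frac{\tau(A'U)^2}{\tau\big(A'(U^2+v(I-U))\big)}.\tag{3}$$

**Theorem 2.** *Under Assumptions 1–3, the following hold whp for every task $A$, every fixed $\delta>0$ and every sequence $\varepsilon_n\to0$.*

*(a) Every admissible pair $(\bar w,w)$ with $f_{\bar A}(\bar w)\le\tau(\Phi_R(\bar A))+\varepsilon_n$ satisfies $f_A(w)\ge V_{\rm pool}(A)-\delta$.*

*(b) A randomized polynomial-time algorithm finds an admissible pair with $f_{\bar A}(\bar w)\le\tau(\Phi_R(\bar A))+\delta$ and $f_A(w)\le V_{\rm pool}(A)+\delta$. Its core and $\bar w$ do not depend on $A$.*

The proof is in Appendix D. Once the pooled problem is solved to within $o(1)$, no rule for selecting the core inside its solution, and no later specialization or merging, can improve on (3).

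#### 3.2.4 Computation Cost

The feasible set of (1) is bounded and has fixed dimension, and both functions in (1) are Lipschitz in $\Theta$ (Lemma 1). A polynomial-size grid search therefore finds a feasible point of value $V+o(1)$, which suffices. There are at most $2m$ calls to Greedy. Each needs one $n\times n$ eigendecomposition and $O(n^3+nc)$ further operations.

## 4 Examples

Both examples use the MOSP budgets and $m\ge2$.

### 4.1 Independent Tasks

Let $A_j=P_j$ be mutually orthogonal projections of rank $n/m$. The tasks then have independent Gaussian calibration sets, and $\Phi_r(P_j)=e^{-2mr}P_j$.

Since $P_iP_j=0$ for $i\ne j$, the matrix $B^{1/2}(\Theta\otimes I)B^{1/2}$ depends only on the diagonal of $\Theta$. So (1) divides the rate $r_0$ among the tasks, and convexity makes equal division optimal:
$$V=e^{-2mr_1-2r_0}=e^{2(m-1)\alpha R}\,e^{-2mR}.$$
Without a core, the total loss is $e^{-2mR}$. **Every core therefore multiplies the loss by at least $e^{2(m-1)\alpha R}$ in the limit.**

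Here $\bar A=I$ and $U=vI$ with $v=1-e^{-2r_0}$. Hence $V_{\rm pool}(A)=e^{-2r_0}\tau(A')$ and $\sum_jV_{\rm pool}(A_j)=V$. The pooled core cannot be improved.

### 4.2 Common Structure with Task-Specific Outliers

Suppose $\alpha<1-1/m$, as holds for the choice $\alpha=1/2$, $m=3$ in [1]. Fix $s\in(R/m,r_1)$. Let $P_0,\dots,P_m$ be mutually orthogonal projections that sum to $I$, with $\tau(P_j)=\varepsilon$ for $j\ge1$. Set
$$A_j=P_0+e^{2s/\varepsilon}P_j .$$
The theorems apply for each fixed $\varepsilon$. We evaluate their formulas as $\varepsilon\to0$.

**No core.** For fixed $t>0$, we have $2\rho(A_j,t)\to\log(1+t)+2s$. So for $r>s$, the parameter defining $\Phi_r(A_j)$ tends to $e^{2(r-s)}-1>0$. Thus $\Phi_r(A_j)$ stays bounded, and its eigenvalue on $P_0$ tends to $e^{-2(r-s)}$. Each task's optimum tends to $e^{-2(R-s)}$.

**Optimal core.** Taking $\Theta=\theta\mathbf 1\mathbf 1^\top$ in (1) and using Lemma 1(b) gives
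$$V\le\tau\Big(\Phi_{r_0}\Big(\sum_j\Phi_{r_1}(A_j)\Big)\Big)\longrightarrow m\,e^{-2(R-s)}.$$
The price of the best core tends to zero.

**Pooled core.** We have $\bar A=mP_0+e^{2s/\varepsilon}(I-P_0)$. If $\rho(\bar A,\bar T)=R$, then $m\varepsilon\log(\bar Te^{2s/\varepsilon})\le2R$. Therefore
$$T\le\bar T\le e^{-2(s-R/m)/\varepsilon}\to0 .$$
The eigenvalue of $U$ on $P_0$ is at most $m\bar T$, so $\tau(U)\le m\bar T+m\varepsilon\to0$. The numerator in (3) is $O(\tau(U)^2)$. The denominator is $\Omega(v)$, and $v\ge\tau(U)$. Hence
$$V_{\rm pool}(A_j)\longrightarrow e^{-2(r_1-s)}=e^{2\alpha R}\,e^{-2(R-s)}.$$
This is the loss achievable with the private budget alone. **In the limit the pooled core contributes nothing, and it loses a factor $e^{2\alpha R}$ against the best core.** The factor is unbounded in $R$. All tasks have the same spectrum, so normalizing their scales does not help.

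## 5 Conclusion

For Gaussian layers at high sparsity, (1) is the limit of every shared-core method, and (3) is the limit of cores taken from a near-optimal pooled model. The optimal core is fitted to the error that the private weights will be unable to repair. The pooled model can instead spend its core on errors that each task would have repaired alone.

*Limitations.* The results are asymptotic. They concern unstructured pruning of one output unit and the unregularized reconstruction loss. They do not give numerical predictions at the densities used in [1]. Theorem 2 assumes a near-optimal pooled model, and we do not claim that ADMM finds one.

## A Preliminaries

For a unit vector $a\in\mathbb R^q$, write $M_a=(a\otimes I)^\top M(a\otimes I)$. Sylvester's identity gives $\rho(M,\theta aa^\top)=\rho(M_a,\theta)$. Call $M\succeq0$ *regular* if $\|M\|=O(1)$ and $\tau(M_a)=\Omega(1)$ uniformly in $a$. Tasks and block-diagonal matrices of tasks are regular.

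**Lemma 1.** *Let $M,\Theta,\Theta'\succeq0$.*

*(a) We have $M[\Theta][\Theta']=M[\Theta+\Theta']$ and $\rho(M,\Theta+\Theta')=\rho(M,\Theta)+\rho(M[\Theta],\Theta')$. Moreover, $(1+\|\Theta\|\|M\|)^{-1}M\preceq M[\Theta]\preceq M$.*

*(b) If $\Theta=ZZ^\top$, then $\|e\|_{M[\Theta]}^2=\min_z\{\|e-(Z\otimes I)z\|_M^2+\|z\|^2\}$.*

*(c) If $M$ is regular and $\rho(M,\Theta)=O(1)$, then $\|\Theta\|=O(\rho(M,\Theta))$ and $M[\Theta]$ is regular. If also $\rho(M,\Theta)\le r+o(1)$ with $r\ge0$, then some $t\in[0,1]$ satisfies $\rho(M,t\Theta)\le r$ and $M[\Theta]\succeq(1-o(1))M[t\Theta]$.*

*Proof.* For invertible $M$, we have $M[\Theta]=(M^{-1}+\Theta\otimes I)^{-1}$. This gives (a), and Woodbury's identity gives (b). Both extend to singular $M$ by continuity.

For (c), let $a$ be a top eigenvector of $\Theta$ and $H=\max\{1,\|M\|\}$. By (a) and concavity of the logarithm,
$$\rho(M,\Theta)\ge\rho(M_a,\|\Theta\|)\ge\frac{\tau(M_a)}{2H}\log(1+\|\Theta\|).\tag{4}$$
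This bounds $\|\Theta\|$, and regularity follows from (a). If $\rho(M,\Theta)\le r$, take $t=1$. Otherwise choose $t$ with $\rho(M,t\Theta)=r$. Then $\rho(M[t\Theta],(1-t)\Theta)=o(1)$, so $\|(1-t)\Theta\|=o(1)$, and (a) applies. ∎

In particular, $\Phi_s(\Phi_r(A))=\Phi_{r+s}(A)$. Changing $r$ by $o(1)$ changes $\Phi_r(A)$ by a factor $1+o(1)$ in the semidefinite order.

**Lemma 2.** *Let $y=G\widehat w$, let $g'\sim\mathcal N(0,I_n)$ be independent of $G$, and put $\widetilde G=G+(g'-y)\widehat w^\top$. Then $\widetilde G$ is standard Gaussian and independent of $y\sim\mathcal N(0,I_n)$.*

*For a task $A$, put $\widetilde f_A(w)=\|y-\widetilde Gw\|_A^2/n$. The following hold whp, uniformly over $k$-sparse $w$. First, $\|\widetilde Gw\|=O(\sqrt n)\|w\|$. Second, if $f_A(w)$ or $\widetilde f_A(w)$ is $O(1)$, then $\|w\|=O(1)$ and $f_A(w)=\widetilde f_A(w)+o(1)$.*

*Proof.* The distributional claim follows from $\widetilde G=G(I-\widehat w\widehat w^\top)+g'\widehat w^\top$.

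There are at most $e^{k\ell+k}=e^{(R+o(1))n}$ supports of size $k$. Each satisfies $\mathbb P(\|\widetilde G_S\|>\sqrt n+\sqrt k+t)\le e^{-t^2/2}$. A union bound gives the first estimate.

For a fixed unit vector $w$, Markov's inequality applied to $\exp(-\|\widetilde Gw\|_A^2/(2\varepsilon))$ gives
$$\mathbb P\big(\|\widetilde Gw\|_A^2\le\varepsilon n\big)\le e^{n/2-n\rho(A,1/\varepsilon)}.$$
By (4), a small constant $\varepsilon$ makes $\rho(A,1/\varepsilon)\ge R+1$. Nets of any fixed mesh on the unit spheres of all supports have total size at most $e^{(R+o(1))n}$. A union bound over a sufficiently fine net, together with the first estimate, gives $\|\widetilde Gw\|_A=\Omega(\sqrt n)\|w\|$ for all $k$-sparse $w$.

Finally, $\|y\|,\|g'\|\le2\sqrt n$ whp, and then $\|(G-\widetilde G)w\|\le4\eta\sqrt n\|w\|$. Since $\eta\to0$, the second estimate follows. ∎

**Conventions.** From now on we write $G,f$ for $\widetilde G,\widetilde f$, so that $y$ and $G$ are independent. Lemma 2 transfers all statements back.

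A *grid family* is an admissible family with norms $O(1)$ and entries in $(\ell\sqrt k)^{-1}\mathbb Z$. Rounding toward zero moves a $k$-sparse vector by at most $1/\ell$. So whp every admissible family of bounded loss rounds to a grid family, with $o(1)$ change in the losses.

We write $\mathrm{KL}(\xi)$ for the relative entropy of the law of $\xi$ with respect to the standard Gaussian law. We use Talagrand's inequality [15]: if $\pi$ is Gaussian with covariance at most $I$, then $W_2(\nu,\pi)^2\le2\,\mathrm{KL}(\nu\|\pi)$ for every $\nu$. By Cauchy–Schwarz, it implies for deterministic $D\succeq0$ that
$$\mathrm{KL}(y)=o(n),\ \ \|D\|=O(1)\quad\Longrightarrow\quad\mathbb E\|y\|_D^2=\operatorname{tr}D+o(n).\tag{5}$$

## B Proof of Theorem 1

We first state three lemmas. They are proved in Sections B.1–B.3.

**Lemma 3.** *Suppose that a random grid family is defined on an event of probability $\Omega(1)$. After conditioning on a suitable subevent and adding independent randomness, we can write*
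$$Gw_j=\Xi b_j+u_j\qquad(j=1,\dots,m).$$
*Here $\Xi$ is a random matrix with $n$ rows and $O(1)$ columns, and the $b_j$ are deterministic and bounded. For deterministic $v_j\ge0$,*
$$\mathrm{KL}(y)=o(n),\qquad \mathrm{KL}(y,\Xi)\le nr_0+o(n),\tag{6}$$
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(u_j\mid y,\Xi)\,\big\|\,\mathcal N(0,v_jI)\big)\le nr_j+o(n).\tag{7}$$
*If $k_j=0$, then $u_j=0$.*

**Lemma 4.** *Let $M$ be regular and let $Q\succeq0$ be deterministic. Let $e,u\in\mathbb R^{nq}$ be square integrable, with $e$ a function of a random variable $Y$. Suppose that*
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(u\mid Y)\,\big\|\,\mathcal N(0,Q\otimes I)\big)\le nr+o(n).$$
*Then some deterministic $\Theta\succeq0$ with $\rho(M,\Theta)\le r$ satisfies*
$$\mathbb E\|e-u\|_M^2\ge(1-o(1))\,\mathbb E\|e\|_{M[\Theta]}^2 .$$
*For $q=1$, we may replace $M[\Theta]$ by $\Phi_r(M)$.*

**Lemma 5.** *Let $D$ be a task, let $N\le k$, and let $0\le r=N\ell/n+o(1)$. Uniformly over fixed $e$, the coefficient vector $w$ returned by $\mathrm{Greedy}(D,e,N)$ satisfies*
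$$\mathbb E\|e-Gw\|_D^2\le(1+o(1))\|e\|_{\Phi_r(D)}^2 .$$

*Proof of Theorem 1(a).* Suppose that the claim fails with probability $\Omega(1)$ along a subsequence. By rounding, with probability $\Omega(1)$ there is a grid family of total loss at most $V-\delta/2$. Apply Lemma 3, and take all expectations under its conditional law.

Lemma 4 with $Y=(y,\Xi)$ and (7) gives
$$n\sum_j\mathbb Ef_{A_j}(w_j)\ge(1-o(1))\sum_j\mathbb E\|y-\Xi b_j\|_{\Phi_{r_j}(A_j)}^2=(1-o(1))\,\mathbb E\|Jy-z\|_B^2,$$
where $z$ stacks the vectors $\Xi b_j$.

Let $Q_{ij}=\langle b_i,b_j\rangle$. By (6), the chain rule and data processing, the law of $z$ given $y$ has expected relative entropy at most $nr_0+o(n)$ with respect to $\mathcal N(0,Q\otimes I)$. Lemma 4 now yields a $\Theta$ that is feasible in (1) and satisfies
$$\mathbb E\|Jy-z\|_B^2\ge(1-o(1))\,\mathbb E\|Jy\|_{B[\Theta]}^2\ge nV-o(n).$$
The last step uses (5). This contradicts the bound $V-\delta/2$, which holds throughout the conditioning event. ∎

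*Proof of Theorem 1(b).* Write an optimal $\Theta$ as $\sum_{i=1}^m\theta_ia_ia_i^\top$ with unit vectors $a_i$ and $\theta_i\ge0$. Define
$$M^{(0)}=B,\qquad M^{(i)}=M^{(i-1)}[\theta_ia_ia_i^\top],\qquad\rho_i=\rho(M^{(i-1)},\theta_ia_ia_i^\top).$$
By Lemma 1, these matrices are regular, $M^{(m)}=B[\Theta]$, and $\sum_i\rho_i\le r_0$.

Start with all $w_j=0$, so that the stacked residual is $e=Jy$. Run the phases $i=m,\dots,1$, skipping those with $\theta_i=0$. In phase $i$, put $M=M^{(i-1)}$ and $a=a_i$. Completing the square gives
$$\|e-a\otimes z\|_M^2=\kappa+\|z_0-z\|_{M_a}^2\qquad\text{for all }z,$$
with $\kappa\ge0$. Run $\mathrm{Greedy}(M_a,z_0,\lfloor k_0\rho_i/r_0\rfloor)$ on unused blocks, obtaining $w$. Add to each $w_j$ the vector $w$ multiplied by the $j$th entry of $a$.

The unused blocks are independent of $e$, and $\Phi_{\rho_i}(M_a)=M_a[\theta_i]$. So Lemma 5 bounds the conditional expectation of the new squared $M$-norm by $1+o(1)$ times
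$$\kappa+\|z_0\|_{M_a[\theta_i]}^2=\min_z\Big\{\|e-a\otimes z\|_M^2+\frac{\|z\|^2}{\theta_i}\Big\}=\|e\|_{M^{(i)}}^2 .$$
Both equalities use Lemma 1(b).

These phases select at most $k_0$ positions, which form the core. For each $j$, add the output of $\mathrm{Greedy}(A_j,y-Gw_j,k_j)$ to $w_j$, using blocks not opened for the core. Different tasks may use the same blocks. The resulting family is admissible. Lemma 5 and iterated conditioning show that its total loss $\mathcal L$ satisfies
$$\mathbb E\mathcal L\le\frac{1+o(1)}n\,\mathbb E\|Jy\|_{B[\Theta]}^2=V+o(1).$$
Since $\mathcal L\ge0$, part (a) gives $\mathbb E(V-\mathcal L)_+\to0$. Hence $\mathbb E(\mathcal L-V)_+\to0$, and Markov's inequality finishes the proof. ∎

### B.1 Proof of Lemma 3

**Step 1: Fixing the overlap pattern.** Let $W=[w_1,\dots,w_m]$, and let $\mathcal S$ be the collection of nonempty subsets of $\{1,\dots,m\}$. Put $I_0=\mathcal C$. For $S\in\mathcal S$, let $I_S$ consist of the positions outside $\mathcal C$ that are used by exactly the models in $S$.

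For $S\in\{0\}\cup\mathcal S$, let $W_S$ agree with $W$ on the rows in $I_S$ and vanish elsewhere. The sizes $p_S=|I_S|$ and the Gram matrices $W_S^\top W_S$ jointly take at most $(k\ell)^{O(1)}=e^{o(n)}$ values. Condition on a subevent $\mathcal F$ of probability $e^{-o(n)}$ on which they are constant.

Factor $W_S^\top W_S=L_S^\top L_S$, with $L_S$ deterministic and of full row rank. Then $W_S=O_SL_S$, where $O_S=W_SL_S^+$ has orthonormal columns supported on $I_S$. With $\xi_S=GO_S$, we obtain
$$GW=\xi_0L_0+\sum_{S\in\mathcal S}\xi_SL_S.\tag{8}$$

**Step 2: Counting.** There are at most $\binom c{p_S}\le e^{p_S\ell+k}$ choices of $I_S$. Given $I_S$, the rescaled entries of $W_S$ form an integer vector of length at most $mk$ and $1$-norm $O(k\ell)$. There are $e^{O(k\log\ell)}=e^{o(n)}$ such vectors.

For $\mathcal U\subseteq\mathcal S$, put $p(\mathcal U)=\sum_{S\in\mathcal U}p_S$. The tuple $(W_0,(W_S)_{S\in\mathcal U})$ has at most $\exp\{(k_0+p(\mathcal U))\ell+o(n)\}$ possible values. For each fixed value, the corresponding array $(y,\xi_0,(\xi_S)_{S\in\mathcal U})$ is standard Gaussian before conditioning, because the sets $I_S$ are disjoint.

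A union bound, applied to an arbitrary Borel set, now bounds the conditional density of the selected array with respect to the standard Gaussian law. The bound is the number of values divided by $\mathbb P(\mathcal F)$. Thus, for some $\beta=nr_0+o(n)$,
$$\mathrm{KL}\big(y,\xi_0,(\xi_S)_{S\in\mathcal U}\big)\le\beta+p(\mathcal U)\ell\qquad\text{for all }\mathcal U\subseteq\mathcal S.\tag{9}$$
Similarly, $\mathrm{KL}(y)\le-\log\mathbb P(\mathcal F)=o(n)$.

**Step 3: Splitting.** Inequality (9) does not yet give (7), because the private parts may use entropy left unused by the core. We move that excess into the common part.

Take independent standard Gaussian matrices $\xi'_S$ of the same shapes as the $\xi_S$. For $t\in[0,1]^{\mathcal S}$, put
$$\xi_S^t=t_S\xi_S+\sqrt{1-t_S^2}\,\xi'_S,\qquad\zeta_S^t=\sqrt{1-t_S^2}\,\xi_S-t_S\xi'_S .$$
Let $\Xi_t$ concatenate $\xi_0$ and all the $\xi_S^t$, and set $K(t)=\mathrm{KL}(y,\Xi_t)$.

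The function $K$ is continuous. Indeed, the relevant density is obtained from a bounded density by Ornstein–Uhlenbeck operators. These preserve the bound and are strongly continuous in Gaussian $L^2$, and $x\log x$ is uniformly continuous on bounded intervals.

Let $t^{\mathcal U}$ be $t$ with its coordinates in $\mathcal U$ set to one. The pair $(\xi_S^t,\zeta_S^t)$ is an orthogonal transform of $(\xi_S,\xi'_S)$, and adjoining an independent standard Gaussian does not change $\mathrm{KL}$. Therefore
$$K(t^{\mathcal U})=\mathrm{KL}\big(y,\Xi_t,(\zeta_S^t)_{S\in\mathcal U}\big).\tag{10}$$
By submodularity of entropy, relative entropy with respect to a product measure is supermodular in the set of coordinates. So
$$h_t(\mathcal U)=K(t^{\mathcal U})-\beta-p(\mathcal U)\ell$$
is supermodular in $\mathcal U$.

**Step 4: A maximal split.** The set of $t$ with $h_t(\mathcal U)\le0$ for all $\mathcal U$ is compact, and it contains $0$ by (9). Choose $t$ in this set to maximize $\sum_St_S$. Taking $\mathcal U=\emptyset$ gives $K(t)\le\beta$. We claim that
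$$K(t^{\mathcal U})-K(t)\le p(\mathcal U)\ell\qquad\text{for all }\mathcal U.\tag{11}$$
This is trivial if every $t_S=1$, so assume otherwise.

Call $\mathcal U$ *tight* if $h_t(\mathcal U)=0$. Tight sets are closed under intersection, because for tight $\mathcal U$ and $\mathcal V$,
$$0\ge h_t(\mathcal U\cap\mathcal V)\ge h_t(\mathcal U)+h_t(\mathcal V)-h_t(\mathcal U\cup\mathcal V)\ge0 .$$

If $t_S<1$, then some tight set omits $S$. Otherwise we could increase $t_S$ slightly: the constraints with $S\in\mathcal U$ do not depend on $t_S$, and all the others would be slack.

Intersecting one such set for each $S$ with $t_S<1$ gives a tight set $\mathcal U_*$ on which $t$ equals one. Hence
$$K(t)=K(t^{\mathcal U_*})=\beta+p(\mathcal U_*)\ell\ge\beta .$$
Together with $h_t\le0$, this proves (11).

**Step 5: The decomposition.** Set $\Xi=\Xi_t$, so that (6) holds. Substitute $\xi_S=t_S\xi_S^t+\sqrt{1-t_S^2}\,\zeta_S^t$ into (8). The $j$th column of $L_S$ vanishes unless $j\in S$. Thus $Gw_j=\Xi b_j+u_j$, where $u_j$ is a deterministic linear combination of the columns of the $\zeta_S^t$ with $S\ni j$.

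Let $v_j$ be the sum of the squared coefficients of this combination. Then $\|b_j\|^2+v_j=\|w_j\|^2=O(1)$. For $\mathcal U=\{S:j\in S\}$, we have $p(\mathcal U)\le k_j$. So (10), (11), the chain rule and data processing give (7). If $k_j=0$, the combination is empty. ∎

### B.2 Proof of Lemma 4

Let $\mathcal K$ denote the expected relative entropy in the hypothesis. If $Q=0$, then $u=0$ and we take $\Theta=0$. Otherwise, for $\theta>0$, let $\pi_e$ be the law $\mathcal N(0,Q\otimes I)$ tilted by $\exp(-\theta\|e-u\|_M^2/2)$. Gaussian integration and Lemma 1(b) give the normalizing constant
$$\exp\Big(-n\rho(M,\theta Q)-\frac\theta2\|e\|_{M[\theta Q]}^2\Big).$$
Consequently,
$$0\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(u\mid Y)\,\|\,\pi_e\big)=\mathcal K-n\rho(M,\theta Q)+\frac\theta2\Big(\mathbb E\|e-u\|_M^2-\mathbb E\|e\|_{M[\theta Q]}^2\Big).\tag{12}$$
By (4) and continuity, we can choose $\theta$ with $n\rho(M,\theta Q)=\mathcal K+1$. The last bracket in (12) is then positive. Lemma 1(c) reduces the rate to $r$ at the cost of a factor $1-o(1)$. For $q=1$, the inequality $\rho(M,\Theta)\le r$ implies $M[\Theta]\succeq\Phi_r(M)$. ∎

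### B.3 Proof of Lemma 5

Consider one step with metric $D_i$ and residual $e$, and condition on the past. If $D_ie=0$, the bound (13) below is trivial. Otherwise the selected column is $g=\omega x+g_\perp$, where $x=D_ie/\|D_ie\|$. Here $\omega$ is a maximum of $L$ standard Gaussians, and $g_\perp$ is an independent standard Gaussian on $x^\perp$.

The Gaussian Poincaré inequality gives $\mathbb E\omega^2\le\mu^2+1$. Thus
$$\mathbb E\langle g,D_ie\rangle=\mu\|D_ie\|,\qquad\mathbb E\|g\|_{D_i}^2\le\operatorname{tr}D_i+\mu^2\|D_i\| .$$
Exact line search does at least as well as the best deterministic coefficient, so
$$\mathbb E\min_s\|e-sg\|_{D_i}^2\le e^\top(D_i-\delta_iD_i^2)e\le\|e\|_{D_{i+1}}^2 .\tag{13}$$
Iterating bounds the expected final error by $\|e\|_{D_N}^2$, where $e$ is now the initial residual.

By Lemma 1(a), $D_N=\Phi_{r'}(D)$ with $r'=\sum_i\rho(D_i,\delta_i)$. From $x/(1+x)\le\log(1+x)\le x$,
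$$\frac{\mu^2\operatorname{tr}D_i}{\operatorname{tr}D_i+2\mu^2\|D_i\|}\le2n\rho(D_i,\delta_i)\le\mu^2 .$$
Since $\mu^2=(2+o(1))\ell$, the upper bound gives $r'=O(1)$. By Lemma 1(c), all the $D_i$ are then uniformly regular. As $\mu^2=o(n)$, the lower bound is $(1-o(1))\mu^2$. Hence $r'=r+o(1)$ and $D_N\preceq(1+o(1))\Phi_r(D)$. ∎

## C Proof of Corollary 1

**Expansion.** Write $B_j=\Phi_{r_j}(A_j)$ and $F_j=B_j[t_j]$. By Lemma 1(c), the $t_j$ and all feasible $\Theta$ are $O(r_0)$. Expanding gives $2r_0=t_j\tau(F_j)+O(r_0^2)$, and therefore
$$\tau(B_j)=\tau(F_j)+2r_0\Gamma_{jj}+O(r_0^2).$$
Put $\Theta'_{ij}=\Theta_{ij}\sqrt{\tau(F_i)\tau(F_j)}$. For $\Theta=O(r_0)$,
$$2\rho(B,\Theta)=\operatorname{tr}\Theta'+O(r_0^2),\qquad\tau(J^\top B[\Theta]J)=\sum_j\tau(B_j)-\operatorname{tr}(\Theta'\Gamma)+O(r_0^2).$$
The largest feasible value of $\operatorname{tr}(\Theta'\Gamma)$ is thus $2r_0\lambda_{\max}(\Gamma)+O(r_0^2)$. This proves $\Pi=2r_0\Delta+O(r_0^2)$.

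**Larger cores.** With the totals $k_0+k_j$ fixed, decreasing $k_0$ enlarges the set of admissible families. For fixed matrices $A_j$, replacing them by $A_j\otimes I_N$ leaves $V$ unchanged. Theorem 1 with $N\to\infty$ therefore shows that $\Pi$ is nondecreasing in $r_0$ when the totals are fixed. Now apply the expansion at core rate $\min\{r_0,c_0\Delta\}$, with $c_0>0$ a sufficiently small constant. This gives the second bound.

**Distinct tasks.** Use the MOSP budgets. Let $\rho(A_j,T_j)=R$ and $U_j=T_jF_j=I-(I+T_jA_j)^{-1}$. The $T_j$ are bounded above and away from zero, and $0\preceq U_j\preceq(1-\Omega(1))I$.

Fix $i\ne j$, labelled so that $\|U_i\|_\tau\le\|U_j\|_\tau$. The minimum $\varepsilon=\min_s\|U_i-sU_j\|_\tau$ is attained at some $s\in[0,1]$. The corresponding $2\times2$ principal submatrix of the Gram matrix $\Gamma$ has determinant $\Omega(\varepsilon^2)$ and trace $O(1)$. By interlacing, $\Delta=\Omega(\varepsilon^2)$.

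The function $\psi(X)=-\tau(\log(I-X))$ is convex, and it is Lipschitz for $\|\cdot\|_\tau$ on the above range. It satisfies $\psi(0)=0$ and $\psi(U_i)=\psi(U_j)=2R$. Hence
$$2R-O(\varepsilon)\le\psi(sU_j)\le2Rs .$$
It follows that $1-s=O(\varepsilon)$ and $\|U_i-U_j\|_\tau=O(\varepsilon)$. The identity
$$T_iA_i-T_jA_j=(I+T_iA_i)(U_i-U_j)(I+T_jA_j)$$
then gives $d_{ij}=O(\varepsilon)$ after normalizing the traces.

Finally, two $k$-sparse models sharing $\lfloor\alpha k\rfloor$ positions form an admissible pair. If $d_{12}=\Omega(1)$, Theorem 1 shows that whp their total loss exceeds the sum of the separate optima by $\Omega(1)$. This holds for every fixed $\alpha>0$, which proves the last claim. ∎

## D Proof of Theorem 2

Put $\Sigma_a=(I-aU)^2+a^2v(I-U)$. Minimizing a scalar quadratic gives
$$V_{\rm pool}(A)=\min_{a\in\mathbb R}\tau(A'\Sigma_a).\tag{14}$$
Since $0<2r_0\le T\tau(\bar B)$, Lemma 1 shows that $T$ is bounded above and away from zero. The same then holds for $\tau(U)$, $\tau(\bar BU)$ and $v$, and $I-U\succeq\Omega(1)I$. In particular, the minimizer $a_*$ in (14) is bounded.

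The following lemma, proved in Section D.1, shows that near-optimality for the pooled task determines what the core can offer to any other task.

**Lemma 6.** *Suppose that (6) holds, and that a bounded deterministic vector $\bar b$ satisfies*
$$\mathbb E\|y-\Xi\bar b\|_{\bar B}^2\le n\tau(\bar B[T])+o(n).\tag{15}$$
*Then every bounded deterministic $b=a\bar b+b'$ with $b'\perp\bar b$ satisfies*
$$\tfrac1n\mathbb E\|y-\Xi b\|_{A'}^2=\tau(A'\Sigma_a)+\|b'\|^2\tau(A')+o(1).$$

*Proof of Theorem 2(a).* Suppose that a violating pair exists with probability $\Omega(1)$ along a subsequence. Round it and apply Lemma 3, obtaining $G\bar w=\Xi\bar b+\bar u$ and $Gw=\Xi b+u$.

Since $\Phi_R(\bar A)=\bar B[T]$, Lemma 4 applied to $\bar u$ gives (15). Applying Lemma 4 to $u$, and then Lemma 6 and (14), gives
$$\mathbb Ef_A(w)\ge\frac{1-o(1)}n\,\mathbb E\|y-\Xi b\|_{A'}^2\ge V_{\rm pool}(A)-o(1).$$
This is a contradiction. ∎

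*Proof of Theorem 2(b).* Let $w_c=\mathrm{Greedy}(\bar B,y,k_0)$, and use its positions as the core. Lemma 5 bounds its expected loss. Theorem 1(a), with $m=1$ and $k_1=0$, bounds that loss from below. As in the proof of Theorem 1(b), it follows that $f_{\bar B}(w_c)-\tau(\bar B[T])\to0$ in probability.

We claim that $f_{A'}(a_*w_c)\le V_{\rm pool}(A)+\delta'$ whp for each fixed $\delta'>0$. Otherwise, along a subsequence, this fails on an event of probability $\Omega(1)$ on which also $f_{\bar B}(w_c)\le\tau(\bar B[T])+o(1)$. Round $w_c$ and apply Lemma 3 with $m=1$ and $k_1=0$. Then $Gw_c=\Xi\bar b$ and (15) holds. Lemma 6 with $b=a_*\bar b$ gives conditional mean loss $V_{\rm pool}(A)+o(1)$, a contradiction.

Using the blocks not opened for the core, set
$$\bar w=w_c+\mathrm{Greedy}(\bar A,\,y-Gw_c,\,k-k_0),\qquad w=a_*w_c+\mathrm{Greedy}(A,\,y-a_*Gw_c,\,k-k_0).$$
Condition on $y$ and the core blocks. By Lemma 5, the conditional expected losses are whp at most $\tau(\Phi_R(\bar A))+o(1)$ and $V_{\rm pool}(A)+o(1)$, respectively. As before, matching lower bounds turn these into bounds in probability. For $\bar w$ the lower bound is Theorem 1(a). For $w$ it is then part (a) of the present theorem. ∎

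### D.1 Proof of Lemma 6

Let $\sigma=\|\bar b\|^2$. By (6) and Talagrand's inequality, $\mathbb E\|\Xi\|_F^2=O(n)$. If $\sigma\to0$ along a subsequence, the left side of (15) would be $n\tau(\bar B)+o(n)$. This is impossible, because $\tau(\bar B)-\tau(\bar B[T])=\tau(\bar BU)=\Omega(1)$. Hence $\theta=T/\sigma$ is bounded above and away from zero, and $a$ is bounded.

Let $\pi_y$ be the standard Gaussian law of $\Xi$ tilted by $\exp(-\theta\|y-\Xi\bar b\|_{\bar B}^2/2)$. The computation in (12), together with (5) and (6), gives
$$0\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\Xi\mid y)\,\|\,\pi_y\big)\le\frac\theta2\Big(\mathbb E\|y-\Xi\bar b\|_{\bar B}^2-n\tau(\bar B[T])\Big)+o(n).$$
So this relative entropy is $o(n)$, and (15) holds with equality up to $o(n)$.

The law $\pi_y$ is Gaussian with covariance at most $I$. Under it, $\Xi\bar b\sim\mathcal N(Uy,\sigma(I-U))$ and $\Xi b'\sim\mathcal N(0,\|b'\|^2I)$ are independent. Talagrand's inequality couples the actual $\Xi$ to a sample from $\pi_y$ with mean squared distance $o(n)$. Using (5), we obtain for every bounded $D\succeq0$
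$$\tfrac1n\mathbb E\|y-\Xi b\|_D^2=\tau\Big(D\big((I-aU)^2+a^2\sigma(I-U)\big)\Big)+\|b'\|^2\tau(D)+o(1).\tag{16}$$

Take $D=\bar B$ and $b=\bar b$. Since $\bar B(I-U)=\bar B[T]=U/T$, equality in (15) reads
$$\tau(U)=\tau(U)-\tau(U^2)+\sigma\,\tau(U)+o(1).$$
Thus $\sigma=v+o(1)$. Substituting this into (16) with $D=A'$ proves the lemma. ∎
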